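# A short proof of the sure screening property of Jensen-Shannon screening for a binary response

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang and Deng proposed to screen covariates for a binary response by the Jensen-Shannon divergence between their two conditional distributions. We give a short, self-contained proof of the sure screening property of this method. The divergence is Lipschitz in the square roots of the cell probabilities, and the square root of a conditional frequency has a sub-Gaussian tail. For independent, identically distributed observations and nonrandom categories, these two facts give an explicit exponential bound with no condition on cell probabilities or densities. Our constant involves the class proportions, whereas the published constant for categorical covariates does not. Under the original lower bound on cell probabilities, we recover the published inequality exactly when an explicit standard deviation is smaller than the number of categories. This is so whenever each class has probability at least 1/5. We also show that the published inequality can fail for more unbalanced classes. Ranking consistency follows under a signal condition and a growth condition.

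**Keywords:** ultra-high-dimensional; feature screening; Jensen-Shannon divergence; sure screening; concentration inequality

**Mathematics Subject Classification:** 62H30, 62R07, 60E15

## 1. Introduction

When covariates far outnumber observations, it is common to discard most of them by a marginal index before fitting a model. Fan and Lv [1] introduced the basic requirement on such a step, the sure screening property: with probability tending to one, no important covariate is lost. For a categorical response, Mai and Zou [2] used the Kolmogorov-Smirnov statistic, Huang et al. [3] used Pearson's chi-square statistic, and Ni and Fang [4] used the information gain.

Jiang and Deng [5] used the Jensen-Shannon (JS) divergence $e_j$ between the two conditional distributions of the $j$th covariate. Their main result [5, Theorem 3.1] concerns $p$ covariates with $L$ categories and $n$ observations. It asserts that, for $0\le\tau<1/2$ and some $c>0$,

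$$\Pr\Big(\max_{1\le j\le p}|\hat e_j-e_j|>cn^{-\tau}\Big)\le 8pL\exp\Big\{-\frac{c^2n^{1-2\tau}}{2L^2}\Big\},\tag{1.1}$$

and it deduces sure screening. The argument splits the index into four entropy terms and passes Hoeffding's inequality through ratios, logarithms and products with the help of a lemma from [3]. Continuous covariates need density conditions and a further lemma from [4]. The class proportions are lost in the step that treats ratios, and we shall see that (1.1) is not true for all class proportions.

Two other lines of work are close to ours. Liu et al. [6] bounded the error of the empirical JS divergence without a lower bound on cell probabilities, using McDiarmid's inequality and a missing-mass analysis. Their bound separates the number of categories from the confidence level, which ours does not, but it contains a factor $\log n$ and so does not give the exponent in (1.1). In quantum information theory, Liu et al. [7] proved that conditional entropy with classical conditioning is Lipschitz in angular distance, by differentiating in square-root coordinates. Our Lemma 1 is an elementary binary version of their idea. Our Lemma 2 is a form of the binomial inequality of Okamoto [8]. Both lemmas are proved here in full.

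The contributions of this paper are the following.

(1) We combine these two facts by a union bound (Theorem 3.1). This one argument proves sure screening for categorical, continuous and mixed covariates with nonrandom categories. It needs no condition on cell probabilities or densities, and it has $L$ in place of $L^2$ in the exponent.

(2) Under the lower bound on cell probabilities assumed in [5], we determine when the exact constant in (1.1) is valid, apart from a boundary case (Theorem 3.2). It is valid if both classes have probability at least $1/5$, as in all the simulations of [5]. This part uses the classical delta method; see Gao and Zhao [9] for its moderate deviation form.

(3) We deduce ranking consistency under signal and growth conditions (Theorem 3.4). We also treat slicing at sample quantiles, at the cost of a logarithmic factor (Proposition 3.3).

Section 2 recalls the method and Section 3 states the results. Section 4 gives a counterexample to (1.1), and Section 5 concludes. The proofs are in the Appendix.

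## 2. Feature screening method

### 2.1. Basic assumption

We observe $n$ independent copies $(y_i,x_{i1},\dots,x_{ip})$ of $(Y,\mathbf x_1,\dots,\mathbf x_p)$, where $Y\in\{1,2\}$. The class probabilities $\pi_r=\Pr(Y=r)>0$ are fixed, and $\pi_*=\min(\pi_1,\pi_2)$. The covariates may be dependent, and their number and distributions may change with $n$.

As in [5, Section 2.1], a continuous covariate is sliced at nonrandom points, such as normal or population quantiles. Every covariate $\mathbf x_j$ is then categorical, with $L_j$ categories, where $2\le L_j\le L$. Put

$$g_{j,rl}=\Pr(\mathbf x_j=l\mid Y=r),\qquad N_r=\sum_{i=1}^nI(y_i=r),\qquad \hat g_{j,rl}=\frac1{N_r}\sum_{i=1}^nI(x_{ij}=l,\ y_i=r).$$

Write $G_{j,r}=(g_{j,rl})_l$ and $\hat G_{j,r}=(\hat g_{j,rl})_l$. If $N_r=0$, then $\hat G_{j,r}$ may be any probability vector.

Let $D$ be the set of $j$ for which $\mathbf x_j$ is not independent of $Y$, and let $d_0=|D|$.

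### 2.2. JS-SIS and AJS-SIS

Throughout, $\log$ has base 2, $0\log0=0$, and $H$ is Shannon entropy. The JS divergence [10] is

$$\mathrm{JS}(G,Q)=H\Big(\frac{G+Q}2\Big)-\frac{H(G)+H(Q)}2\in[0,1].$$

The index of JS-SIS and its estimate are

$$e_j=\mathrm{JS}(G_{j,1},G_{j,2}),\qquad \hat e_j=\mathrm{JS}(\hat G_{j,1},\hat G_{j,2}).$$

In particular, $e_j=0$ for $j\notin D$. The selected set is $\hat D=\{j:\hat e_j\ge cn^{-\tau}\}$. The rule that keeps the $d_0$ largest indices is covered by Theorem 3.4.

AJS-SIS uses $w_j=e_j/\log L_j$ and $\hat w_j=\hat e_j/\log L_j$. Since $|\hat w_j-w_j|\le|\hat e_j-e_j|$, every upper bound below on the estimation error also applies to it.

## 3. Theoretical properties

We keep the labels of [5] for the conditions.

**(C1)** $p=o(\exp(n^\delta))$ for some $\delta\in(0,1)$.

**(C2)** There is $c_1>0$ such that $g_{j,rl}\ge c_1$ for all $j,r,l$.

**(C3)** There are $c>0$ and $0\le\tau<1/2$ such that $\min_{j\in D}e_j\ge2cn^{-\tau}$.

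**(C6)** $L=O(n^\kappa)$ for some $\kappa\ge0$.

Condition (C2) gives $L_j\le1/c_1$, so under it we take $L$ fixed and $\kappa=0$. The density conditions (C4) and (C5) of [5] are not needed. The exponent $\rho$ in (C5) appears below only for comparison, and we read its misprinted range as $0\le\rho<1/2$.

### 3.1. Sure screening property

**Theorem 3.1.** *In the setting of Section 2, for all $n$, $j$ and $\varepsilon>0$,*

$$\Pr(|\hat e_j-e_j|>\varepsilon)\le4L\exp\Big\{-\frac{n\pi_*\varepsilon^2}{9L}\Big\}.\tag{3.1}$$

*Hence, for every $c>0$ and $0\le\tau<1/2$,*

$$\Pr\Big(\max_{1\le j\le p}|\hat e_j-e_j|>cn^{-\tau}\Big)\le4pL\exp\Big\{-\frac{\pi_*c^2n^{1-2\tau}}{9L}\Big\},\tag{3.2}$$

*and under (C3),*

$$\Pr(D\subseteq\hat D)\ge1-4d_0L\exp\Big\{-\frac{\pi_*c^2n^{1-2\tau}}{9L}\Big\}.\tag{3.3}$$

*Under (C1) and (C6) with $\delta+\kappa<1-2\tau$, the right sides of (3.2) and (3.3) tend to $0$ and $1$, respectively.*

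The validity of the particular constant in (1.1) is governed by the asymptotic variance of $\hat e_j$. Under (C2), define

$$\ell_{j,r}(l)=\log\frac{2g_{j,rl}}{g_{j,1l}+g_{j,2l}},\qquad \sigma_j^2=\sum_{r=1}^2\frac{\operatorname{Var}\{\ell_{j,r}(\mathbf x_j)\mid Y=r\}}{4\pi_r},\qquad \sigma=\sup_{j,n}\sigma_j.$$

**Theorem 3.2.** *Assume (C2), with $L$ fixed.*

*(i) If $\sigma<L$, there is $c_0>0$ such that (1.1) holds for all $n\ge1$, $0\le\tau<1/2$ and $0<c\le c_0$. If (C3) holds with such a $c$, then also*

$$\Pr(D\subseteq\hat D)\ge1-8d_0L\exp\{-c^2n^{1-2\tau}/(2L^2)\}.$$

*(ii) We have $\sigma^2\le9/(16\pi_1\pi_2)$. In particular, $\sigma<L$ whenever $\pi_*\ge1/5$.*

*(iii) Suppose that some covariate has conditional distributions not depending on $n$, with $\sigma_j>L$. If $0<\tau<1/2$ and (C1) holds with $\delta<1-2\tau$, then for every $c>0$ the inequality (1.1) fails for all large $n$.*

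Condition (C3) remains true when $c$ is decreased. Part (i) therefore gives both inequalities of [5, Theorem 3.1] as printed, with the same $c$. Part (iii) shows that a restriction such as $\sigma<L$ cannot be avoided.

The other sure screening bounds of [5] are consequences of these two theorems.

- *Continuous covariates.* For $J$ slices, [5, Theorem 3.2] has the bound
$$4c_6pJ\exp\{-c_7c_5^2n^{1-2\rho-2\tau}/(4J^2)\}\tag{3.4}$$
at the threshold $c_5n^{-\tau}$. By (3.2), it holds with $c_6=1$ and $c_7=4\pi_*/9$, for all $c_5>0$, all $\rho\ge0$ and all class proportions.

- *Mixed covariates.* If a sum of two errors exceeds $c_9n^{-\tau}$, one of them exceeds $c_9n^{-\tau}/2$. The bound of [5, Theorem 3.3] is exactly the sum of (1.1) and (3.4) at this threshold, each taken over its own group of covariates. It therefore holds as printed, for $c_9\le2c_0$, when the categorical covariates satisfy Theorem 3.2(i). In general it holds with (3.2) in place of (1.1).

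- *Inclusion probabilities.* The lower bounds for $\Pr(D\subseteq\hat D)$ in [5, Theorems 3.1–3.3] assert only the existence of a constant in the exponent. Under (C3), they follow from (3.1) for all class proportions, on taking that constant to be $2c\sqrt{\pi_*}/3$.

The estimator in [5] is defined with nonrandom cut points, but the appendix of that paper also refers to sample quantiles. The next result covers this variant.

**Proposition 3.3.** *Let $\mathbf x_j$ have a continuous distribution function, and define $e_j$ by slicing at its population quantiles of orders $m/L$, $1\le m<L$. Let $\tilde e_j$ be the estimate obtained by slicing at the order statistics of ranks $\lceil nm/L\rceil$. Then, for all $\varepsilon>0$,*

$$\Pr(|\tilde e_j-e_j|>\varepsilon)\le20L\exp\Big\{-\frac{n\pi_*^2\varepsilon^2}{4L^2\log^2(6n)}\Big\}.$$

Thus (3.4) also holds for sample quantiles whenever $\rho>0$, with $c_6=5$ and $c_7=\pi_*^2\inf_n n^{2\rho}/\log^2(6n)$. We do not claim it for this variant when $\rho=0$.

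### 3.2. Ranking consistency property

Assume that $D$ and $D^c$ are nonempty, and put $\hat\Delta_n=\min_{j\in D}\hat e_j-\max_{j\in D^c}\hat e_j$.

**Theorem 3.4.** *In the setting of Section 2, under (C3),*

$$\Pr(\hat\Delta_n<cn^{-\tau})\le4pL\exp\{-\pi_*c^2n^{1-2\tau}/(36L)\}.$$

*If also (C1) and (C6) hold with $\delta+\kappa<1-2\tau$, then almost surely the $d_0$ largest indices are exactly those of $D$ for all large $n$. If moreover $\tau=0$, then*

$$\Pr\Big(\liminf_{n\to\infty}\hat\Delta_n>0\Big)=1.$$

The proofs of [5, Theorems 3.4–3.6] use a fixed positive gap between the population indices, which is the case $\tau=0$. For categorical covariates under (C2), our growth condition then reduces to (C1). For mixed covariates, the gap within each type is at least $\hat\Delta_n$.

For continuous covariates, the restriction on $\kappa$ is not stated in [5], but some restriction is necessary. If there are $L$ equiprobable slices and $L/n^2\to\infty$, then with probability tending to one no two observations share a slice. In that case $\hat e_j=1$ even for $j\notin D$.

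## 4. Numerical example

Take $L=2$ and $\pi_1=0.01$. Let $G_{1,1}=(1/4,3/4)$ and $G_{1,2}=(3/4,1/4)$, and let the other covariates be uniform and independent of $Y$. Take $p=n$ and $\tau=1/4$. Then (C1)–(C3) hold, with $\delta=1/4$.

Each conditional variance in $\sigma_1^2$ equals $\frac3{16}(\log3)^2$, so

$$\sigma_1^2=\frac{3(\log3)^2}{64\pi_1\pi_2}\approx11.9>4=L^2.$$

By Theorem 3.2(iii), no $c>0$ makes (1.1) true for all large $n$. Sure screening nevertheless holds, by Theorem 3.1.

## 5. Conclusions

For nonrandom categories, the sure screening property of JS-SIS follows from one derivative bound and one binomial tail bound, for any type of covariate and any fixed positive class probabilities. Under (C2), the published inequality (1.1) holds for small $c$ when $\sigma<L$, and it can fail for every $c$ when $\sigma>L$. We have not decided the boundary case $\sigma=L$, which cannot occur when $\pi_*\ge1/5$. Theorem 3.1 applies in that case as well.

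## Appendix

Theorem 3.1 rests on two lemmas. We use the inequality

$$\log(1+x^2)\le3x/2\qquad(x\ge0),\tag{1}$$

which holds because the left side vanishes at $0$ and has derivative at most $1/\ln2<3/2$.

**Lemma 1.** *Let $G,Q,G',Q'$ be probability vectors on at most $L$ points. If $|\sqrt{g'_l}-\sqrt{g_l}|\le t$ and $|\sqrt{q'_l}-\sqrt{q_l}|\le t$ for all $l$, then*

$$|\mathrm{JS}(G',Q')-\mathrm{JS}(G,Q)|\le3\sqrt L\,t.$$

*Proof.* We have $\mathrm{JS}(G,Q)=1-\sum_lf(\sqrt{g_l},\sqrt{q_l})$, where

$$f(u,v)=\tfrac12\big[(u^2+v^2)\log(u^2+v^2)-u^2\log u^2-v^2\log v^2\big]$$

is continuously differentiable. For $u,v\ge0$, (1) gives

$$0\le\partial_uf=u\log(1+v^2/u^2)\le3v/2,$$

with value $0$ at $u=0$. By symmetry, $0\le\partial_vf\le3u/2$.

On the segment from $(\sqrt G,\sqrt Q)$ to $(\sqrt{G'},\sqrt{Q'})$, the vectors $(u_l)$ and $(v_l)$ have Euclidean norm at most 1. The gradient of $\sum_lf(u_l,v_l)$ therefore has $\ell^1$ norm at most $\frac32\sum_l(u_l+v_l)\le3\sqrt L$. The mean value theorem completes the proof. ∎

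**Lemma 2.** *For all $j,r,l$ and $t>0$,*

$$\Pr\big(|\sqrt{\hat g_{j,rl}}-\sqrt{g_{j,rl}}|>t\big)\le2\exp(-n\pi_rt^2).$$

*Proof.* Drop the subscripts on $g$, and assume $t<1$, since otherwise the event is empty. We show that the conditional probability given $N_r=N$ is at most $2(1-t^2)^N$. This is clear if $N=0$ or $g\in\{0,1\}$.

Otherwise, $\hat g$ is the mean of $N$ independent Bernoulli($g$) variables. The event consists of the two tails in which $\hat g$ lies beyond $x$, where $\sqrt x=\sqrt g\pm t$. Such a tail is empty unless $0<x<1$.

On either tail, the likelihood ratio of a Bernoulli($g$) sample to a Bernoulli($x$) sample is at most its value at $\hat g=x$. The probability of the tail is thus at most

$$\Big[\Big(\frac gx\Big)^{x}\Big(\frac{1-g}{1-x}\Big)^{1-x}\Big]^N\le\Big[\sqrt{gx}+\sqrt{(1-g)(1-x)}\Big]^{2N},$$

by the weighted arithmetic-geometric mean inequality. Write $\sqrt g=\sin\alpha$ and $\sqrt x=\sin\beta$ with $\alpha,\beta$ acute. The last bracket is $\cos(\alpha-\beta)$, and $t=|\sin\alpha-\sin\beta|\le\sin|\alpha-\beta|$. So each tail has probability at most $(1-t^2)^N$.

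Finally, $N_r$ is binomial, so $E(1-t^2)^{N_r}=(1-\pi_rt^2)^n\le\exp(-n\pi_rt^2)$. ∎

**Proof of Theorem 3.1.** By Lemma 1, $|\hat e_j-e_j|>\varepsilon$ forces an error greater than $t=\varepsilon/(3\sqrt L)$ in one of at most $2L$ square roots. Lemma 2 and a union bound give (3.1). Setting $\varepsilon=cn^{-\tau}$ and summing over $j$ gives (3.2).

Under (C3), an index $j\in D$ can be missed only if $|\hat e_j-e_j|>cn^{-\tau}$. Summing over $D$ gives (3.3). The limits hold because $\ln(pL)=O(n^\delta)$, while $n^{1-2\tau}/L$ is at least a constant multiple of $n^{1-2\tau-\kappa}$. ∎

**Proof of Theorem 3.4.** If all errors are at most $cn^{-\tau}/2$, then $\hat\Delta_n\ge cn^{-\tau}$. The first claim is therefore (3.2) with $c/2$ in place of $c$. Under the growth condition this bound is summable in $n$, and the Borel-Cantelli lemma gives the other claims. ∎

The remaining proofs use three standard facts about the mean $\bar Z$ of $n$ independent, identically distributed, centered variables with variance $s^2$.

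- Hoeffding's inequality [11, Chapter 2]: if the variables lie in an interval of length 1, each tail of $\bar Z$ beyond $t>0$ has probability at most $\exp(-2nt^2)$.
- Bernstein's inequality [11, Chapter 2]: if they are bounded in absolute value by $C$, then $\Pr(|\bar Z|>t)\le2\exp\{-nt^2/(2s^2+Ct)\}$.
- Moderate deviations [12, Theorem 3.7.1]: if they are bounded and have a fixed distribution with $s>0$, and if $t_n\downarrow0$ and $nt_n^2\to\infty$, then $\ln\Pr(\bar Z>t_n)\sim-nt_n^2/(2s^2)$.

**Proof of Theorem 3.2.** Fix $j$. Let $P=(\pi_rg_{j,rl})$ be the joint probability table and $\hat P$ its empirical version. The JS divergence of the two normalized rows is a smooth function of a table with positive entries. Its partial derivatives at $P$ are

$$z(r,l)=\frac{\ell_{j,r}(l)-E\{\ell_{j,r}(\mathbf x_j)\mid Y=r\}}{2\pi_r}.$$

The variables $Z_i=z(y_i,x_{ij})$ have mean 0 and variance $\sigma_j^2$, and

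$$\hat e_j-e_j=\bar Z+R,\qquad|Z_i|\le C,\qquad|R|\le C\|\hat P-P\|_\infty^2,$$

where $C$ depends only on $\pi_*$, $c_1$ and $L$. Indeed, the entries of $P$ are at least $\pi_*c_1$, so Taylor's theorem gives the bound on $R$ when $\|\hat P-P\|_\infty\le\pi_*c_1/2$. Otherwise it follows from $|R|\le1+\max|z|$, on enlarging $C$. Hoeffding's inequality for the at most $2L$ cells now gives

$$\Pr(|R|>t)\le4L\exp(-2nt/C).\tag{2}$$

(i) Choose $\theta\in(\sigma/L,1)$. By Bernstein's inequality and (2),

$$\Pr(|\hat e_j-e_j|>\varepsilon)\le2\exp\Big\{-\frac{n\theta^2\varepsilon^2}{2\sigma^2+C\varepsilon}\Big\}+4L\exp\Big\{-\frac{2n(1-\theta)\varepsilon}C\Big\}.$$

Put $c_0=\min\{2(\theta^2L^2-\sigma^2),\,4(1-\theta)L^2\}/C$. For $\varepsilon\le c_0$, both exponentials are at most $\exp\{-n\varepsilon^2/(2L^2)\}$, and $2+4L\le8L$. Take $\varepsilon=cn^{-\tau}$ and sum over all $j$, or over $j\in D$.

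(ii) We have $\ell_{j,1}(l)=1-\log(1+g_{j,2l}/g_{j,1l})$. By (1), its conditional variance is at most

$$\sum_lg_{j,1l}\log^2(1+g_{j,2l}/g_{j,1l})\le\frac94\sum_lg_{j,2l}=\frac94.$$

The same holds for $r=2$, so $\sigma^2\le9/(16\pi_1\pi_2)$. If $\pi_*\ge1/5$, this is at most $225/64<4\le L^2$.

(iii) Choose $\theta\in(1,\sigma_j/L)$ and put $\varepsilon=cn^{-\tau}$. Then $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. The moderate deviation estimate and (2) give

$$\Pr(\hat e_j-e_j>\varepsilon)\ge\Pr(\bar Z>\theta\varepsilon)-\Pr(|R|>(\theta-1)\varepsilon)=\exp\Big\{-(1+o(1))\frac{n\theta^2\varepsilon^2}{2\sigma_j^2}\Big\},$$

since the subtracted term is exponentially small in $n\varepsilon$, and $n\varepsilon^2=o(n\varepsilon)$. As $\theta^2/\sigma_j^2<1/L^2$ and $\ln(8pL)=o(n\varepsilon^2)$, this exceeds the right side of (1.1) for all large $n$. ∎

**Proof of Proposition 3.3.** We may assume $\varepsilon\le1$. Put

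$$\lambda=\log(6n),\qquad w=\frac{n\pi_*\varepsilon}{2L\lambda},\qquad A=\frac{w^2}n.$$

Let $\hat e_j$ be the estimate based on the population quantiles.

We first bound the effect of one observation, as in [6, 13]. For $0<a\le1$ and $0\le b\le1$,

$$0\le\partial_af(\sqrt a,\sqrt b)=\tfrac12\log(1+b/a)\le\tfrac12\log(2/a).$$

Moving one observation of class $r$ to another slice changes two terms of $\sum_lf$ in opposite directions. It therefore changes the estimate by at most $\frac12\int_0^{1/N_r}\log(2/a)\,da\le\lambda/(2N_r)$.

Let $B_m\sim\mathrm{Bin}(n,m/L)$ count the observations not exceeding the $m$th population quantile. Almost surely there are no ties, so $|B_m-\lceil nm/L\rceil|$ observations change sides when this quantile is replaced by its sample version. By Hoeffding's inequality and $w^2\le2(w-1)_+^2+2$, this number exceeds $w$ with probability at most

$$2\exp\{-2(w-1)_+^2/n\}\le15\exp(-A).$$

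Also, $\Pr(\min_rN_r<n\pi_*/2)\le2\exp(-n\pi_*^2/2)\le2\exp(-A)$.

Outside these events, at most $Lw$ observations move, and $|\tilde e_j-\hat e_j|\le Lw\lambda/(n\pi_*)=\varepsilon/2$. By (3.1) and $L\lambda^2\ge9\pi_*$, we have $\Pr(|\hat e_j-e_j|>\varepsilon/2)\le4L\exp(-A)$. The total probability is at most $(15L+2+4L)\exp(-A)\le20L\exp(-A)$. ∎
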